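# Collective identification of indirect effects in presence of many uncausally related mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis with several mediators seeks the part of a treatment effect that each of them carries. When the mediators share an unobserved common cause, these individual natural indirect effects are not identified. Jérolon et al. estimate them by equating correlations across counterfactual worlds with the observed ones, a hypothesis that no data can check. We show that a different kind of identification appears when the number $K$ of mediators is large. Suppose that the treatment acts on a random subset of the mediators, and assume nothing about the common cause. Then any mediator-by-mediator model of the treatment that fits the observed data gives almost all the individual effects with vanishing error, provided the outcome regression has subexponentially many response types. Under positivity this last condition is also necessary, for any method. In probit and logit models with coefficient vector of bounded norm, only $O(\log K)$ effects can be appreciably wrong, whatever the correlation matrix. In an example, each effect can have the wrong sign, but no three can at the same time.

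## 1 Introduction

Causal mediation analysis divides the effect of a treatment $T$ on an outcome $Y$ among intermediate variables $M^1,\dots,M^K$. In molecular epidemiology these may be thousands of metabolites or methylation sites, and the question is which of them transmit the effect. Such mediators usually remain correlated after adjustment for measured covariates. Following Jérolon et al. (2018), we call them *uncausally related* when they do not act on each other but may share an unobserved pretreatment cause $U$.

The natural indirect effect through $M^k$ involves the joint law of $M^k$ under treatment and of the other mediators under control. No individual reveals both. By the recanting district criterion of Shpitser (2013), the effect is not identified when $U$ is present.

The literature offers three responses.

- **Additional assumptions.** One can exclude interactions between mediators (see VanderWeele and Vansteelandt, 2014), or specify the cross-world dependence (Robins and Richardson, 2010; Daniel et al., 2015). In particular, Jérolon et al. assume that $\mathrm{cor}(M^i(t),M^j(t'))$ does not depend on $t,t'$. They leave open how robust their results are to this hypothesis.
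- **A different estimand.** Interventional effects are identified (Vansteelandt and Daniel, 2017), but they can be nonzero when no individual has a mediated effect (Miles, 2023). Yu et al. (2024) write their difference from natural effects as a covariance.
- **Bounds.** Miles et al. (2017) use linear programming. For the related problem of a recanting witness, Levis and Bonvini (2026) obtain sharp bounds on a path-specific effect by optimal transport.

A sharp bound on one effect cannot be improved. However, the cross-world law that is worst for one mediator need not be worst for another. In this article we study the identified set of the whole vector of $K$ effects. We show that this set can be small although all its one-dimensional projections are wide, a situation we call *collective identification*.

Our premise, in place of a hypothesis on cross-world correlations, is that the treatment leaves a generic subset of the mediators unchanged. The analyst need not know which ones. Theorem 3.1 bounds the average error of a working model by two identified quantities, its lack of fit and the complexity of the outcome regression. The bound holds for every dependence structure, with no factor model, completeness condition or restriction on $U$. Theorem 3.2 shows that the complexity condition is necessary as well as sufficient. Theorems 3.5 and 3.6 give stronger conclusions for linear models with interactions and for the binary outcome models of Jérolon et al., and so answer their robustness question. All proofs are in the appendices.

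We use the following notation:

- $Z=(M^1,\dots,M^K)$: the mediators; $W^k$: all of them except $M^k$
- $Z(t)$, $Y(t,z)$: potential mediators and outcomes, $t\in\{0,1\}$
- $P_t$: the law of $Z$ given $T=t$
- $\mu(z)=\mathbb E[Y\mid T=0,Z=z]$; $\mu(m,z_{-k})$: its value when $z_k$ is replaced by $m$
- $A$: the set of mediators that the treatment may affect; $N$: its complement
- $\mathrm{KL}$, $I$: Kullback–Leibler divergence and mutual information
- $\Phi$: the standard normal distribution function.

## 2 Brief review of multiple mediation

All statements are conditional on a value of the pretreatment covariates, which we omit. The indirect effect through $M^k$ is

$$\delta^k=\mathbb E\big[Y(0,M^k(1),W^k(0))\big]-\mathbb E\big[Y(0,Z(0))\big]$$

(Imai and Yamamoto, 2013), and we write $\delta=(\delta^1,\dots,\delta^K)$. Exchanging the two arms gives the corresponding results with reference level $t=1$.

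We work under the Sequential Ignorability for Multiple Mediators Assumption (SIMMA) of Jérolon et al. With $Y(t,\cdot)$ read as a random function, it requires, for all $k,t,t',t''$,

$$\{Y(t,\cdot),M^k(t'),W^k(t'')\}\perp T,\qquad Y(t,\cdot)\perp \big(M^k(t'),W^k(t'')\big)\mid T .$$

The mediators range over $[0,1]^K$ or $\mathbb R^K$. We suppose that $P_0$ has full support and that $\mathbb E[Y(0,z)]$ is continuous in $z$, so that it equals $\mu(z)$ and is identified everywhere.

**Theorem 2.1** (Jérolon et al., 2018). *Under SIMMA, $Z(t)$ has law $P_t$ and*

$$\delta^k=\mathbb E\,\mu\big(M^k(1),W^k(0)\big)-\mathbb E\,\mu\big(Z(0)\big).\tag{2.1}$$

The only unknown in (2.1) is the coupling of $P_0$ and $P_1$, and it is a standard fact that every coupling can occur. Indeed, let $U=(U^0,U^1)$ follow a given coupling and put $Z(t)=U^t$. Let $Y(t,z)$ be the quantile of order $\varepsilon$ of the law of $Y$ given $T=t,Z=z$, where $\varepsilon$ is uniform and $T,U,\varepsilon$ are independent. This model satisfies SIMMA, has uncausally related mediators and reproduces the observed law.

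## 3 Extension to many uncausally related mediators

In Sections 3.1 to 3.3 the mediators take values in $[0,1]$, and $\mu$ is $w_k$-Lipschitz in its $k$-th argument, with $w_k>0$. Since $|\delta^k|\le w_k$, we measure errors by

$$\|x\|_w=\sum_{k=1}^K |x_k|/w_k .$$

An error of order one per affected mediator is thus trivial.

### 3.1 Effect definitions

A *working model* is a family of Markov kernels $Q_1,\dots,Q_K$ on $[0,1]$. It describes the treatment as if it replaced each $M^k(0)$, independently of the others, by a draw from $Q_k(\cdot\mid M^k(0))$. It predicts a law $P_\star$ for the treated mediators, and the effects

$$\delta^k_\star=\mathbb E\int\mu\big(m,W^k(0)\big)\,Q_k\big(\mathrm dm\mid M^k(0)\big)-\mathbb E\,\mu\big(Z(0)\big).$$

Its *misfit* is $\mathrm{KL}(P_1\|P_\star)$. Both $\delta_\star$ and the misfit are functions of the kernels and the observed law. We never assume that the working model gives the true coupling.

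The main example is the rank-preserving model. If the distribution functions $F_{k,t}$ of $M^k$ in the two arms are continuous and strictly increasing, it sends $m$ to $F_{k,1}^{-1}(F_{k,0}(m))$. Its misfit is the divergence between the copulas of the two arms. For Gaussian mediators with the same covariance in both arms, this map is a shift, the misfit is zero, and $\delta_\star$ is what Jérolon et al. estimate.

We next define the complexity of the outcome. The *response profile* at $z$ is the family $H(z)$ of the $K$ curves

$$H_k(z)(m)=\frac1{w_k}\Big\{\mu(m,z_{-k})-\int_0^1\mu(u,z_{-k})\,\mathrm du\Big\}.$$

It belongs to the set $\mathcal H$ of $K$-tuples of 1-Lipschitz functions on $[0,1]$ with integral zero. This set is compact, of diameter at most 2, for the distance

$$d(h,h')=\frac1K\sum_k\mathrm{osc}(h_k-h'_k),\qquad \mathrm{osc}\,f=\max f-\min f .$$

The *number of response types* $J(\eta)$ is the least $J$ for which some $h^1,\dots,h^J\in\mathcal H$ satisfy

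$$\mathbb E\min_{v\le J}d\big(H(Z(0)),h^v\big)\le\eta .$$

It depends only on the control arm. The classical no-interaction condition says that a single type is exact.

### 3.2 Assumptions

We assume that there is no arrow from $T$ to the mediators outside a set $A$:

$$M^j(1)=M^j(0)\quad\text{for all } j\in N=A^c .\tag{3.1}$$

The affected mediators still form a recanting district, so (3.1) does not identify their effects.

Our conclusions hold for most sets $A$. To make this precise, fix $q\in(0,1)$, and let $\mathbb P_q$ and $\mathbb E_q$ refer to a set that contains each index independently with probability $q$. The control arm is fixed first and $A$ is drawn next. The treated arm and the coupling may then be chosen in the least favourable way.

A working model is *$\Lambda$-regular* if $Q_j$ is the identity for $j\in N$ and if, for $k\in A$, the function $Q_kf(m)=\int f\,\mathrm dQ_k(\cdot\mid m)$ is $\Lambda$-Lipschitz whenever $f$ is 1-Lipschitz. The rank-preserving model is automatically the identity on $N$, so using it requires no knowledge of $A$.

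### 3.3 Identifiability

Our first result says that a good fit in the observable world limits the cross-world error.

**Theorem 3.1.** *Fix any $P_0$ and $\mu$ as above, and $\Lambda,\kappa\ge0$. Let $\mathcal E(A)$ be the supremum of $\|\delta-\delta_\star\|_w$ over all causal models with this $P_0$ and $\mu$ that satisfy SIMMA and (3.1), and over all $\Lambda$-regular working models with misfit at most $\kappa$. For every $\eta>0$,*

$$\frac{\mathbb E_q\,\mathcal E(A)}{qK}\le\eta+\Big(1+\frac{2\Lambda}{\sqrt{1-q}}\Big)\sqrt{\frac{\log J(\eta)+\kappa}{qK}}.\tag{3.2}$$

*If $\log J(\eta)+\kappa\le qK$, then $\mathcal E(A)/(qK)$ exceeds the right side by more than $t>0$ with probability at most $\exp\{-2t^2q^2K/(3+\Lambda/(1-q))^2\}$.*

The left side of (3.2) is the error per affected mediator. No measure of the strength or the dimension of the common cause appears on the right. The proof is in Appendix A.

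Our second result shows that $J$ is the right notion of complexity. Consider a sequence of problems with $K\to\infty$. For each $K$ we are given $P_0,\mu,w$ and, for each $A$, a treated law $P_1^A$ with the same marginal as $P_0$ on the coordinates in $N$. Let $\Delta(A)$ be the identified set of $\delta$ under SIMMA and (3.1), with $A$ known. We use two conditions, in which $c\in(0,1]$ and $\Lambda$ depend on neither $K$ nor $A$.

- **Positivity.** The laws $P_0$ and $P_1^A$ have densities, and the conditional density of each mediator given the others lies in $[c,1/c]$.
- **Fit.** Each $P_1^A$ has a $\Lambda$-regular working model with misfit at most $\kappa_K=o(K)$.

**Theorem 3.2.** *Under these two conditions, the following are equivalent.*

1. *$\log J(\eta)=o(K)$ for every $\eta>0$.*
2. *$\mathbb E_q\sup_{\delta\in\Delta(A)}\|\delta-\delta_\star\|_w=o(K)$ for every $q\in(0,1)$.*
3. *$\mathbb E_q\,\mathrm{diam}\,\Delta(A)=o(K)$ for every $q\in(0,1)$, the diameter being taken in $\|\cdot\|_w$.*

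*The implication from 3 to 1 needs positivity only.*

Statement 3 is collective identification. The theorem therefore replaces the single response type of the no-interaction condition by $e^{o(K)}$ types, and shows that one can go no further. It also shows that whenever any method achieves collective identification, even with knowledge of $A$, the working model does. The proof is in Appendix B.

Statement 1 holds for smooth functions of a moderate number of additive scores.

**Corollary 3.3.** *Let $\mu(z)=g\big(\sum_kf_k(z_k)\big)$, where $f_k:[0,1]\to\mathbb R^r$ is $w_k$-Lipschitz, $\|\nabla g\|_2\le1$ and $\nabla g$ is $b$-Lipschitz. For $0<\eta\le1$,*

$$J\big(\eta+b\max_kw_k\big)\le(3/\eta)^r .$$

*Hence statement 1 holds if $r=o(K)$ and $b\max_kw_k\to0$.*

Statement 1 fails for the paired interactions $\mu(z)=\sum_iz_{2i-1}z_{2i}$ with $w_k=1$. Both claims are proved in Appendix B.

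### 3.4 Continuous outcome

We now take real-valued mediators following the linear model of Jérolon et al. After centring and scaling,

$$Z(t)=\beta t+\Upsilon(t),\tag{3.3}$$

where $\Upsilon(0)$ and $\Upsilon(1)$ have the same law, with mean zero and invertible covariance matrix $\Sigma$ of unit diagonal. Their joint law is free, so (3.3) restricts only the observed data. The working model is the shift $m\mapsto m+\beta_k$.

The relevant dependence is the part that the unaffected mediators do not explain. Put

$$\Omega=\Sigma_{AA}-\Sigma_{AN}\Sigma_{NN}^{-1}\Sigma_{NA},\qquad\lambda_A=\lambda_{\max}(\Omega),$$

with $\lambda_\emptyset=0$.

**Proposition 3.4.** *For every such $\Sigma$ and every $\lambda>0$, $\ \mathbb P_q(\lambda_A\ge\lambda)\le Kq^{\lambda}$.*

For instance, if $K=10^4$ and $q=0.01$, then $\lambda_A<3$ with probability at least $0.99$, although the largest eigenvalue of $\Sigma$ may be close to $10^4$.

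The next two theorems hold for each fixed $A$, and the outcome coefficients may depend on $A$. We write $\|\cdot\|_*$ for the sum of the singular values.

**Theorem 3.5.** *Assume SIMMA, (3.1), (3.3) and $\mu(z)=a+\gamma^\top z+\frac12z^\top Cz$, with $C$ symmetric and zero on the diagonal. Then $\delta_\star^k=\gamma_k\beta_k$ and*

$$\sum_k|\delta^k-\gamma_k\beta_k|\le2\lambda_A\|C_{AA}\|_* .$$

*If $P_0$ is Gaussian, the identified set has $\ell^1$ diameter at least $2\lambda_{\min}(\Omega)\|C_{AA}\|_*$.*

Thus, in the Gaussian case and up to the conditioning of $\Omega$, the nuclear norm of the interactions measures the total lack of identification.

### 3.5 Binary outcome

Let $\mu(z)=g(a+\gamma^\top z)$, where $g$ is the logistic function or $\Phi$. Put

$$S=a+\gamma^\top Z(0),\qquad \sigma^2=\mathrm{Var}\,g'(S),\qquad b=\sup|g''| .$$

For the logit, $\sigma\le1/8$ and $b<1/10$. For the probit, $\sigma<1/5$ and $b<1/4$. Since $\delta^k_\star=\gamma_k\beta_k\,\mathbb Eg'(S)+O(\gamma_k^2\beta_k^2)$, the natural scale of the $k$-th effect is $|\gamma_k|$. We set $e_k=(\delta^k-\delta^k_\star)/\gamma_k$, with $e_k=0$ if $\gamma_k=0$.

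**Theorem 3.6.** *Assume SIMMA, (3.1) and (3.3).*

*(a) For every coupling,*

$$\Big(\sum_ke_k^2\Big)^{1/2}\le B:=2\sigma\sqrt{\lambda_A}+2b\,(1+\|\beta\|_\infty)\,\|\gamma_A\|_2 .$$

*In particular, at most $B^2/\epsilon^2$ mediators have $|\delta^k-\delta_\star^k|>\epsilon|\gamma_k|$.*

*(b) Let $v=\mathbb E[g'(S)\{\Upsilon(1)-\Upsilon(0)\}]$. Then $|e_k-v_k|\le2b|\gamma_k|(1+|\beta_k|)$ whenever $\gamma_k\neq0$. If $P_0$ is Gaussian, the identified set of $v_A$ is exactly the ellipsoid*

$$\big\{\rho\,\Omega^{1/2}u-\Omega\gamma_A\,\mathbb Eg''(S):\ \|u\|_2\le1\big\},\qquad\rho=\mathbb E\int_0^1F^{-1}(p)\,\Phi^{-1}(p)\,\mathrm dp,$$

*where $F^{-1}$ is the conditional quantile function of $g'(S)$ given $Z_N(0)$.*

Suppose $\|\beta\|_\infty$ and $\|\gamma_A\|_2$ stay bounded. By Proposition 3.4, with probability at least $1-1/K$ the number of exceptions in (a) is $O(\epsilon^{-2}\log K)$ for fixed $q$, and $O(\epsilon^{-2})$ if $q\le K^{-1/2}$. This holds for every correlation matrix. Part (b) gives a complete sensitivity analysis up to the stated remainder, and shows that the factor $\sqrt{\lambda_A}$ is of the right order. The proofs for Sections 3.4 and 3.5 are in Appendix C.

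### 3.6 Estimation algorithm

Theorem 3.6 turns a parametric analysis into one that needs no hypothesis on cross-world correlations.

**Algorithm.**

1. Fit the Gaussian mediator model and the outcome model. Form a confidence region of level $1-\alpha'$ for their parameters.
2. If $A$ is known, compute $B$ as a function of the parameters. Otherwise replace $\|\gamma_A\|_2$ by $\|\gamma\|_2$, and $\lambda_A$ by $\log(K/\alpha)/\log(1/q)$, using an upper bound for $q$.
3. Choose an integer $n\ge1$. For each $k$, report the union over the region of the intervals $\delta_\star^k\pm|\gamma_k|B/\sqrt n$.

With probability at least $1-\alpha-\alpha'$ over $A$ and the sample, fewer than $n$ of the $K$ reported sets miss their natural indirect effect. Indeed, when the region covers the parameters and the bound on $\lambda_A$ holds, $n$ misses would give $\sum_ke_k^2>B^2$.

## 4 A worked example

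### 4.1 No sign is identified, yet at most two are wrong

Take $K=2s$ Gaussian mediators with all correlations equal to $1/2$, where $s$ is even. Let $|A|=s$. On $A$, let $\beta_k=1/2$ and $\gamma_k=\pm\sqrt{2/s}$, with equally many signs of each kind. On $N$, let $\gamma_k=0$. Use the probit link with $a=-2$.

Then $S\sim\mathcal N(-2,1)$ is independent of $Z_N(0)$, and

$$\Omega=\tfrac12\,\mathrm{Id}+\tfrac1{2(s+1)}\mathbf 1\mathbf 1^\top .$$

Gaussian integration gives

$$\mathbb Eg'(S)=\mathbb Eg''(S)=m_1:=\frac{1}{2e\sqrt\pi},\qquad\sigma^2=\Big(\frac{2e^{2/3}}{\sqrt3}-1\Big)m_1^2<1.25\,m_1^2 .$$

Here $\rho$ is the largest covariance between $g'(S)$ and a standard normal variable. Taking that variable to be $S+2$ gives $\rho\ge m_1$, and Cauchy–Schwarz gives $\rho\le\sigma<1.12\,m_1$. By Theorem 3.6(b), uniformly in $k\in A$ and in the coupling,

$$\delta^k/\gamma_k=m_1/2+\rho\,(\Omega^{1/2}u)_k+O(s^{-1/2}),$$

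where $u$ ranges over the unit ball.

For one mediator, the infimum tends to $m_1/2-\rho/\sqrt2<0$ as $s\to\infty$. So for large $s$, each of the $s$ effects can have the sign opposite to that of $\delta_\star^k$, and separate sharp bounds determine no sign at all.

For any three mediators, the sum of the $\delta^k/\gamma_k$ is at least $3m_1/2-\rho\sqrt{3/2}-o(1)$, which is positive for large $s$. Hence in every compatible causal model, at least $s-2$ of the $s$ predicted signs are correct.

### 4.2 Role of the assumptions

Each of the following changes allows all $s$ signs to be wrong at once.

- **No unaffected mediators.** Keep the observed law and drop (3.1). Then $\Omega=\Sigma$, and $u=-\mathbf 1/\sqrt K$ gives the limit $m_1/2-\rho/\sqrt2$ for all $s$ effects.
- **An atypical set $A$.** Keep (3.1), but make the mediators in $N$ independent of those in $A$. Then $\Omega=\Sigma_{AA}$, and $u=-\mathbf 1/\sqrt s$ gives the same limit.
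- **Lack of fit.** Let the untreated mediators be independent standard normal, with $\gamma_k=\pm s^{-1/2}$ on $A$. For $k\in A$, let $M^k(1)=1/2+\{\varepsilon_k\pm(S+2)\}/\sqrt2$, with one common sign and new independent standard normal $\varepsilon_k$. Both signs give the same observed law, and the shift model has misfit of order $K$. A Taylor expansion gives $\delta^k/\gamma_k\to m_1/2\pm m_1/\sqrt2$.

## 5 Discussion

Graphical criteria and sharp bounds decide what can be learned about one specified effect. In a screening study the aim is a list of effects that is mostly right. We have shown that this aim can be reached under an arbitrary common cause, and have characterised the outcome regressions for which it can.

Two ideas from causal inference are close to ours. Null variables have been used to remove confounding through factor models or proxy conditions (Wang et al., 2017; Miao et al., 2023; Yuan and Qu, 2023). Here the unknown is a cross-world coupling, and the common cause is neither modelled nor recovered. In matched studies, Fogarty and Small (2016) exploit the fact that one hidden confounder cannot be worst for several outcomes at once. Theorem 3.6 quantifies a similar incompatibility for couplings.

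The mathematical tools also have precedents. The number of response types is a distributional version of the gradient complexity of Chatterjee and Dembo (2016) and Eldan (2018). Liu (2025) and Liu and Zadik (2026) relate the largest correlation with a Gaussian or Bernoulli vector to rate-distortion integrals. Theorem 3.2 is in the same spirit, and recalls the role of entropy in the disjointness theory of Furstenberg (1967), but it allows strongly dependent mediators. Proposition 3.4 is a bound of the kind known for Nyström approximation (Bach, 2013), and we deduce it from an inequality of Tropp (2012).

The results have limits. They do not say which effects are the exceptions, and they give little when there are only a few mediators. They rest on SIMMA and on (3.1), neither of which can be fully tested. They do not protect against a treatment that acts on an entire correlated module, as Section 4.2 shows. Finally, Theorems 3.1 and 3.2 concern population quantities, and the estimation of $J(\eta)$ and of the misfit remains to be studied.

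## Appendix A. Proof of Theorem 3.1

We use the Donsker–Varadhan formula: for bounded $F$ and $\theta>0$,

$$\sup_\nu\Big\{\int F\,\mathrm d\nu-\frac{\mathrm{KL}(\nu\|P)}\theta\Big\}=\frac1\theta\log\int e^{\theta F}\,\mathrm dP.\tag{A.1}$$

### A.1 A transport inequality valid for every law

For laws $\nu,\nu'$ on $[0,1]^K$, put $u_k(r)=\nu(z_k\le r)-\nu'(z_k\le r)$. The Wasserstein distance between their $k$-th marginals is $\mathsf W_k(\nu,\nu')=\int_0^1|u_k(r)|\,\mathrm dr$.

**Lemma A.1.** *Fix $P_0$, $q$ and $\theta>0$. There is a function $\Psi$ of $A$, changing by at most 1 when one index is added to $A$, such that $\mathbb E_q\Psi(A)\le\theta q(1-q)K/2$ and*

$$(1-q)\sum_k\mathsf W_k(\nu,\nu')\le\Psi(A)+\frac{\mathrm{KL}(\nu\|P_0)+\mathrm{KL}(\nu'\|P_0)}\theta$$

*for all $\nu,\nu'$ whose $j$-th marginals agree for every $j\notin A$.*

*Proof.* Let $\xi_k=\mathbb 1\{k\in A\}$, and let $\pi(\nu,\nu')$ be the last term above. Define

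$$\Psi_r(A)=\sup_{\nu,\nu'}\Big\{\sum_k(\xi_k-q)|u_k(r)|-\pi(\nu,\nu')\Big\},\qquad\Psi=\int_0^1\Psi_r\,\mathrm dr,$$

the supremum being over all pairs with $\pi<\infty$. The function $r\mapsto\Psi_r$ takes values in $[0,K]$. It is measurable, being lower semicontinuous outside the countably many atoms of the marginals of $P_0$. Changing one $\xi_k$ changes it by at most 1.

If $u_j=0$ for $j\notin A$, the sum inside the supremum equals $(1-q)\sum_k|u_k(r)|$. Integrating over $r$ gives the stated inequality.

It remains to bound the mean. By Jensen's inequality, $\mathbb E_q\Psi_r$ can only increase when each $q$ in the sum is replaced by an independent copy $\xi'_k$ of $\xi_k$. The differences $\xi_k-\xi_k'$ are distributed as $\omega_k\chi_k$, with uniform signs $\omega_k$ and Bernoulli variables $\chi_k$ of mean $2q(1-q)$, all independent.

We remove the absolute values by the usual contraction argument (Ledoux and Talagrand, 1991). For any family $(a_t,x_t)$ with $a_t$ bounded above and $x_t$ bounded,

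$$\begin{aligned}2\,\mathbb E_\omega\sup_t(a_t+\omega|x_t|)&=\sup_{t,t'}\big(a_t+a_{t'}+|x_t|-|x_{t'}|\big)\\&\le\sup_{t,t'}\big(a_t+a_{t'}+|x_t-x_{t'}|\big)=2\,\mathbb E_\omega\sup_t(a_t+\omega x_t).\end{aligned}$$

Apply this to each $\omega_k$ in turn. With $F(z)=\sum_k\omega_k\chi_k(\mathbb 1\{z_k\le r\}-\frac12)$, we obtain

$$\mathbb E_q\Psi_r\le\mathbb E\sup_{\nu,\nu'}\Big\{\int F\,\mathrm d\nu-\int F\,\mathrm d\nu'-\pi(\nu,\nu')\Big\}=\frac2\theta\,\mathbb E\log\int e^{\theta F}\,\mathrm dP_0,$$

by (A.1) and the symmetry of $F$. For every fixed $z$,

$$\mathbb E_\omega e^{\theta F(z)}=\prod_k\cosh(\theta\chi_k/2)\le\exp\Big(\frac{\theta^2}8\sum_k\chi_k\Big).$$

This bound does not depend on $z$, which is why the dependence under $P_0$ plays no role. Jensen's inequality in $\omega$ now gives $\mathbb E_q\Psi_r\le\frac\theta4\,\mathbb E\sum_k\chi_k=\theta q(1-q)K/2$. ∎

### A.2 Decomposition of the error

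Write $Z=Z(0)$, $Z'=Z(1)$ and $L=\log J(\eta)+\kappa$. Choose types $h^1,\dots,h^{J(\eta)}$ as in the definition, and let $V$ be the first index of a type nearest to $H(Z)$. The numbers

$$\eta_k=\mathbb E\,\mathrm{osc}\big(H_k(Z)-h_k^V\big)\le2$$

depend only on the control arm, and $\sum_k\eta_k\le K\eta$.

Fix $A$, a causal model and a working model. Let

$$\Pi(\mathrm d\tilde z,\mathrm dz')=P_0(\mathrm d\tilde z)\prod_kQ_k(\mathrm dz'_k\mid\tilde z_k),$$

whose second marginal is $P_\star$. Given $(Z,Z')$, draw $\tilde Z$ from $\Pi(\mathrm d\tilde z\mid Z')$. The law of $(\tilde Z,Z')$ has density $(\mathrm dP_1/\mathrm dP_\star)(z')$ with respect to $\Pi$. It follows that $\tilde Z_j=Z'_j=Z_j$ almost surely for $j\in N$, and that

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde Z,Z'\mid V)\,\|\,\Pi\big)=I(V;\tilde Z,Z')+\mathrm{KL}(P_1\|P_\star)\le L.\tag{A.2}$$

For $k\in N$ we have $\delta^k=\delta^k_\star=0$. For $k\in A$, (2.1) gives

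$$\frac{\delta^k-\delta^k_\star}{w_k}=\mathbb E\big[H_k(Z)(Z'_k)-(Q_kH_k(Z))(Z_k)\big].$$

Replacing $H_k(Z)$ by $h_k^V$ changes the right side by at most $\eta_k$. The resulting expression is $x_k+y_k$, where

$$x_k=\mathbb E\big[h^V_k(Z'_k)-Q_kh^V_k(\tilde Z_k)\big],\qquad y_k=\mathbb E\big[Q_kh^V_k(\tilde Z_k)-Q_kh^V_k(Z_k)\big].$$

*The terms $x_k$.* For each $v$, put

$$F_v(\tilde z,z')=\sum_{k\in A}\mathrm{sign}(x_k)\big\{h_k^v(z'_k)-Q_kh_k^v(\tilde z_k)\big\}.$$

Under $\Pi$ and given $\tilde z$, the summands are independent and centred, and each has range at most 1. Hoeffding's lemma gives $\log\int e^{\theta'F_v}\mathrm d\Pi\le\theta'^2|A|/8$. Apply (A.1) to the law of $(\tilde Z,Z')$ given $V=v$, and average using (A.2):

$$\sum_{k\in A}|x_k|=\mathbb E\,F_V(\tilde Z,Z')\le\frac{\theta'|A|}8+\frac L{\theta'} .$$

*The terms $y_k$.* Let $\nu_v$ and $\nu'_v$ be the laws of $\tilde Z$ and $Z$ given $V=v$. By regularity, $|y_k|\le\Lambda\,\mathbb E\,\mathsf W_k(\nu_V,\nu'_V)$. The two laws agree on the coordinates in $N$. Moreover $\mathbb E\,\mathrm{KL}(\nu_V\|P_0)\le L$ by (A.2), and $\mathbb E\,\mathrm{KL}(\nu'_V\|P_0)=I(V;Z)\le L$. Lemma A.1 therefore bounds $\sum_{k\in A}|y_k|$.

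Collecting the three contributions, for all $\theta,\theta'>0$,

$$\mathcal E(A)\le\sum_{k\in A}\eta_k+\frac{\theta'|A|}8+\frac L{\theta'}+\frac\Lambda{1-q}\Big\{\Psi(A)+\frac{2L}\theta\Big\}.\tag{A.3}$$

Take $\theta'=\sqrt{8L/(qK)}$ and $\theta=2\sqrt{L/\{q(1-q)K\}}$, or let both tend to zero if $L=0$. The mean of the right side is at most

$$qK\eta+\sqrt{qKL/2}+2\Lambda\sqrt{qKL/(1-q)},$$

which proves (3.2). If $L\le qK$, changing one $\xi_k$ changes the right side of (A.3) by at most $3+\Lambda/(1-q)$. McDiarmid's bounded differences inequality gives the last assertion. ∎

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

Statement 1 implies 2 by Theorem 3.1, letting $K\to\infty$ and then $\eta\to0$. Statement 2 implies 3 by the triangle inequality. We prove that 3 implies 1 in three steps.

### B.1 A small identified set makes the profile predictable

**Lemma B.1.** *Assume positivity, fix $A$, and let $D=\mathrm{diam}\,\Delta(A)$. There are a coupling $(Z,Z')$ of $P_0$ and $P_1^A$ with $Z'_N=Z_N$, and an $\mathcal H$-valued function $\hat H$ of $Z'$, such that*

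$$I(Z;Z'\mid Z_N)\le D,\qquad\mathbb E\,d\big(H(Z),\hat H\big)\le\frac{|N|}K+4\Big(\frac D{cK}\Big)^{1/3}.$$

*Proof.* Fix $\delta_\circ\in\Delta(A)$, for instance the value given by the coupling that is independent given $Z_N$. Draw $Z\sim P_0$, and put $Z'_N=Z_N$ and $\hat H_j=0$ for $j\in N$. We construct the other coordinates of $Z'$ one at a time.

Let $k\in A$ be the next index and let $Z'_{<k}$ denote all the coordinates already constructed. Let $p_k$ be the conditional density of the $k$-th mediator given those coordinates under $P_1^A$, evaluated at $Z'_{<k}$. It is a mixture of full conditional densities, so $p_k\ge c$. Put

$$\hat H_k=\mathbb E\big[H_k(Z)\mid Z'_{<k}\big],\qquad f_k=H_k(Z)-\hat H_k .$$

A 1-Lipschitz function on $[0,1]$ with integral zero is bounded by $1/2$. Hence $|f_k|\le1$ and $\int f_k=0$.

Given $(Z,Z'_{<k})$, draw $Z'_k$ from the density $p_k+c\,\omega_kf_k$, where $\omega_k=\pm1$ is a constant chosen below. Since $\mathbb E[f_k\mid Z'_{<k}]=0$, the density of $Z'_k$ given $Z'_{<k}$ alone is $p_k$. By induction, $Z'\sim P_1^A$.

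Let $\delta\in\Delta(A)$ be the vector of effects under this coupling. As $\mathbb E\int H_k(Z)f_k=\mathbb E\int f_k^2$, we have

$$\frac{\delta^k-\delta^k_\circ}{w_k}=\Big\{\mathbb E\int H_k(Z)\,p_k-\mathbb E\,H_k(Z)(Z_k)-\frac{\delta_\circ^k}{w_k}\Big\}+c\,\omega_k\,\mathbb E\int f_k^2 .$$

The term in braces depends only on the earlier signs. Choose $\omega_k$ to be its sign, and $+1$ if it vanishes. Summing over $k$ gives

$$c\sum_{k\in A}\mathbb E\int f_k^2\le\|\delta-\delta_\circ\|_w\le D.\tag{B.1}$$

By the chain rule, and since $\mathrm{KL}$ is at most the $\chi^2$ divergence,

$$I(Z;Z'\mid Z_N)=\sum_{k\in A}\mathbb E\,\mathrm{KL}(p_k+c\omega_kf_k\,\|\,p_k)\le\sum_{k\in A}\mathbb E\int\frac{c^2f_k^2}{p_k}\le D .$$

Finally, $f_k$ is 2-Lipschitz. Let $t=\max|f_k|\le1$. An interval of length $t/2$ on one side of a maximiser lies in $[0,1]$, so

$$\int f_k^2\ge\int_0^{t/2}(t-2x)^2\,\mathrm dx=t^3/6 .$$

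Thus $\mathrm{osc}\,f_k\le2t\le4(\int f_k^2)^{1/3}$. Each $j\in N$ contributes at most $1/K$ to the distance. Jensen's inequality and (B.1) give the second bound. ∎

### B.2 From information to types

The next lemma is a standard random coding argument.

**Lemma B.2.** *Let $G,G'$ be random elements of $\mathcal H$ with $I(G;G')\le I_0$, and let $0<\epsilon<1$. There are $n=\lceil4e^{2I_0/\epsilon}/\epsilon\rceil$ points $h^v\in\mathcal H$ with*

$$\mathbb E\min_vd(G,h^v)\le2\,\mathbb E\,d(G,G')+4\epsilon .$$

*Proof.* Let $\nu$ be the law of $G'$, and let $i(h)$ be the divergence from $\nu$ of its law given $G=h$. Let $\mathcal B_h$ be the closed ball around $h$ of radius $2\,\mathbb E[d(h,G')\mid G=h]$. By Markov's inequality, $\mathcal B_h$ has conditional probability at least $1/2$. Data processing gives

$$i(h)\ge\tfrac12\log\frac1{\nu(\mathcal B_h)}-\log2,\qquad\text{that is,}\qquad\nu(\mathcal B_h)\ge\tfrac14e^{-2i(h)}.$$

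Since $\mathbb E\,i(G)\le I_0$, we have $i(G)\le I_0/\epsilon$ outside an event of probability at most $\epsilon$. For such a value of $G$, $n$ independent draws from $\nu$ all miss $\mathcal B_G$ with probability at most $e^{-1/\epsilon}\le\epsilon$. As $d\le2$, the bound holds on average over the draws, and hence for some choice of them. ∎

### B.3 Removing the unaffected mediators

The predictor $\hat H$ uses $Z_N$, which may carry infinite information about $Z$. We deal with this by using two disjoint sets of unaffected mediators.

Fix $p\in(0,1/2)$. Assign each index independently to $N$, to $N^*$ or to neither, with probabilities $p,p,1-2p$. The complements of $N$ and $N^*$ both have law $\mathbb P_{1-p}$. Let $D,D^*$ be the diameters of the corresponding identified sets. By statement 3, for large $K$ each has mean at most $pK$. So some realisation satisfies

$$|N|+|N^*|+D+D^*\le4pK .$$

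Apply Lemma B.1 to both sets, obtaining $(Z',\hat H)$ and $(Z'',\hat H^*)$. Take $Z'$ and $Z''$ independent given $Z$. Both predictors are within mean distance $r_p=4p+4(4p/c)^{1/3}$ of $H(Z)$.

Since $Z'$ contains $Z_N$ and $Z''$ contains $Z_{N^*}$, the chain rule and data processing give

$$\begin{aligned}I(Z';Z'')&=I(Z_N;Z_{N^*})+I(Z';Z_{N^*}\mid Z_N)+I(Z';Z''\mid Z_{N^*})\\&\le I(Z_N;Z_{N^*})+I(Z';Z\mid Z_N)+I(Z;Z''\mid Z_{N^*}).\end{aligned}$$

The sets are disjoint, so by positivity the density of $Z_N$ given $Z_{N^*}$ is at most $c^{-|N|}$. The first term is at most the mean divergence of this conditional law from the uniform law, and so at most $|N|\log(1/c)$. Therefore

$$I(\hat H;\hat H^*)\le4p\ell K,\qquad\ell=1+\log(1/c).$$

Apply Lemma B.2 to $(\hat H,\hat H^*)$ with $\epsilon=\sqrt p$. The resulting points approximate $\hat H$ within $4r_p+4\sqrt p$, and hence $H(Z)$ within $5r_p+4\sqrt p$. Thus

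$$\limsup_{K\to\infty}\frac1K\log J\big(5r_p+4\sqrt p\big)\le8\ell\sqrt p .$$

The function $J$ is nonincreasing, so letting $p\to0$ gives statement 1. ∎

### B.4 Corollary 3.3 and paired interactions

The unit ball of $\mathbb R^r$ has an $\eta$-net of at most $(3/\eta)^r$ of its points. To each net point $x$, associate the type whose $k$-th curve is $x^\top f_k/w_k$, centred. Given $z$, put $y=\sum_kf_k(z_k)$ and take $x$ within $\eta$ of $\nabla g(y)$. For almost every $m$, the difference between $H_k(z)$ and this curve has derivative

$$\big\{\nabla g\big(y+f_k(m)-f_k(z_k)\big)-x\big\}^\top f_k'(m)/w_k .$$

Its absolute value is at most $bw_k+\eta$, which proves the corollary.

For paired interactions, $d(H(z),H(z'))=\|z-z'\|_1/K$. By Markov's inequality, half of the mass of $P_0$ lies in $J(\eta)$ sets of $\ell^1$ diameter at most $4\eta K$. Under positivity, each has mass at most $c^{-K}(8\eta K)^K/K!\le(8e\eta/c)^K$. Hence $J(\eta)$ grows exponentially when $\eta<c/(8e)$. ∎

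## Appendix C. Proofs for the parametric models

### C.1 Proposition 3.4

Write $\Sigma$ as the Gram matrix of unit vectors $x_1,\dots,x_K\in\mathbb R^K$. Then $\Omega$ is the Gram matrix of the projections of the $x_k$, $k\in A$, on the orthogonal complement of $\{x_j:j\in N\}$. If $A\ne\emptyset$, there is therefore a unit vector $u$ in this complement with $\sum_{k\in A}(u^\top x_k)^2=\lambda_A$.

Fix $\epsilon\in(0,1)$. Put $X_k=a_kx_kx_k^\top$, where $e^{a_k}=(1-\epsilon)/q$ for $k\in A$ and $e^{a_k}=\epsilon/(1-q)$ for $k\in N$. Then $\mathbb E_qe^{a_k}=1$, so $\mathbb E_qe^{X_k}=\mathrm{Id}$. For independent random symmetric matrices, Lemma 3.4 of Tropp (2012) states that

$$\mathbb E\,\mathrm{tr}\exp\sum_kX_k\le\mathrm{tr}\exp\sum_k\log\mathbb Ee^{X_k}.$$

The right side equals $K$ here. For $A\neq\emptyset$, the trace on the left is at least $\exp(\sum_ku^\top X_ku)=\{(1-\epsilon)/q\}^{\lambda_A}$. Letting $\epsilon\to0$ gives $\mathbb E_q[q^{-\lambda_A}\mathbb 1\{A\neq\emptyset\}]\le K$, and Markov's inequality concludes. ∎

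### C.2 Theorem 3.5

By (3.1), $\beta_N=0$ and $\Upsilon_N(1)=\Upsilon_N(0)=:\Upsilon_N$. The residuals

$$\Xi(t)=\Upsilon_A(t)-\Sigma_{AN}\Sigma_{NN}^{-1}\Upsilon_N,\qquad t=0,1,$$

have covariance $\Omega$ and are uncorrelated with $\Upsilon_N$. The centred vector $R=\Upsilon(1)-\Upsilon(0)$ satisfies $R_N=0$ and $R_A=\Xi(1)-\Xi(0)$. Hence, for every coupling,

$$\mathbb ER_k^2\le4,\qquad\mathbb E(u^\top R)^2\le4\lambda_A\|u\|_2^2 .\tag{C.1}$$

Also $\mathbb E[\Xi(0)\Xi(1)^\top]=\Omega^{1/2}O\,\Omega^{1/2}$ for some matrix $O$ of operator norm at most 1, by Cauchy–Schwarz.

Since $C$ has zero diagonal, (2.1) gives $\delta^k=\mathbb E[\{\gamma_k+(C\Upsilon(0))_k\}(\beta_k+R_k)]$, and $\delta^k_\star$ is the same expression with $R=0$. As $R$ is uncorrelated with $\Upsilon_N$, for $k\in A$ we get

$$\delta^k-\gamma_k\beta_k=\big(C_{AA}\,\Omega^{1/2}(O-\mathrm{Id})\,\Omega^{1/2}\big)_{kk}.$$

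The $\ell^1$ norm of a diagonal is at most the nuclear norm of the matrix, and $\Omega^{1/2}(O-\mathrm{Id})\Omega^{1/2}$ has operator norm at most $2\lambda_A$. This proves the upper bound.

If $P_0$ is Gaussian, every such $O$ is realised by a jointly Gaussian pair $(\Xi(0),\Xi(1))$ independent of $\Upsilon_N$. Then $\sum_k\delta^k$ ranges over an interval of length

$$2\|\Omega^{1/2}C_{AA}\Omega^{1/2}\|_*\ge2\lambda_{\min}(\Omega)\|C_{AA}\|_* .\qquad∎$$

### C.3 Theorem 3.6

By (2.1),

$$\delta^k-\delta^k_\star=\mathbb E\big[g(S+\gamma_k\beta_k+\gamma_kR_k)-g(S+\gamma_k\beta_k)\big].$$

For $\gamma_k\ne0$, Taylor's formula and (C.1) give

$$|e_k-v_k|\le b|\gamma_k|\big(|\beta_k|\,\mathbb E|R_k|+\tfrac12\mathbb ER_k^2\big)\le2b|\gamma_k|(1+|\beta_k|).$$

For a unit vector $u$, (C.1) also gives $u^\top v=\mathrm{Cov}(g'(S),u^\top R)\le2\sigma\sqrt{\lambda_A}$. Thus $\|v\|_2\le2\sigma\sqrt{\lambda_A}$. The triangle inequality over the indices $k\in A$ with $\gamma_k\neq0$ proves (a).

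Now let $P_0$ be Gaussian. The couplings allowed by (3.1) are exactly those in which $G=\Omega^{-1/2}\Xi(1)$ is standard normal given $\Upsilon_N$. Gaussian integration by parts gives $\mathbb E[g'(S)\Xi(0)]=\Omega\gamma_A\,\mathbb Eg''(S)$, so

$$v_A=\Omega^{1/2}\,\mathbb E[g'(S)G]-\Omega\gamma_A\,\mathbb Eg''(S).$$

For a unit vector $u$, the rearrangement inequality, applied given $\Upsilon_N$, shows that $\mathbb E[g'(S)\,u^\top G]\le\rho$. Hence $\|\mathbb E[g'(S)G]\|_2\le\rho$.

Conversely, take $u^\top G$ comonotone with $g'(S)$ given $\Upsilon_N$, and take the component of $G$ orthogonal to $u$ independent of everything else. Then $\mathbb E[g'(S)G]=\rho u$. Mixtures of these couplings fill the ball of radius $\rho$, which proves (b). ∎
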